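\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\title{Exactness and Circulation in Nash Flows over Time:\\
Infinitely Many Phases, Each Computable in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nash flows over time are built one phase at a time, and each phase is described
by a static object called a thin flow with resetting. Two questions about this
construction have remained open: whether finitely many phases suffice, and
whether a single phase can be computed efficiently. We answer both by separating
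the one-forms of the model that are exact from those that have circulation. The
logarithmic ratio of the arrival-time slopes along an arc is exact. This turns
the thin-flow conditions into a convex program and leads to a strongly
polynomial algorithm through linear exchange markets. The response of the queues
to crossing routes has circulation. We use it to construct a network with six
nodes, eight arcs and constant inflow whose equilibrium has infinitely many
phases in bounded time. On a network with seven nodes, this happens for an open
set of capacities and transit times. Circulation also makes cumulative flows
depend on history. From this we obtain a network in which a higher inflow rate
delays the delivery of a fixed amount of flow, which refutes the monotonicity
conjecture of Correa, Cristi and Oosterwijk.
\end{abstract}

\section{Introduction}

The fluid queueing model of \citet{vickrey} is a basic model of traffic that
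changes over time. Flow enters a network at a constant rate, queues form at
overloaded arcs, and each particle takes a route that reaches the sink as early
as possible. The resulting equilibrium is called a \emph{Nash flow over time}.
\citet{ks} showed that its derivative solves a static problem, the \emph{thin
flow with resetting}. This gives the standard extension procedure: compute a
thin flow, follow it until a queue empties or a new arc becomes attractive, and
repeat. The linear pieces produced in this way are called phases.

To be an algorithm, the procedure must pass any given time after finitely many
phases. To be efficient per phase, it needs a polynomial algorithm for thin
flows. Both points have remained open for one source and one sink
\citep{ccl,cco,osv,kaiser}. A third question arises from the price of anarchy.
\citet{cristi} conjectured that raising the inflow rate never increases the time
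an equilibrium needs to deliver a given amount of flow. They showed that this
would make the price of anarchy exactly $e/(e-1)$. We know of no later
resolution of these three questions.

Our approach comes from online learning. \citet{sfj} explain the guarantees of
gradient methods through a dichotomy. A one-form that is exact, in coordinates
suited to the algorithm, telescopes along every trajectory. A one-form with
circulation can be exploited by traversing a loop again and again. We apply this
dichotomy to the queueing model.

Two arcs suffice to see where circulation comes from. Take a congested path and
add two chords that bypass overlapping parts of it, with neither part containing
the other. Flow on the earlier chord relieves the tail of the later chord, and
so makes that chord more attractive. Flow on the later chord relieves the head
of the earlier one, and so makes it less attractive. The two effects have
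opposite signs. The field that drives the queues therefore has nonzero curl.

We show that a linearized version of the model can switch infinitely often only
if this field has circulation. We then make the circulation strong enough to
produce a spiral in the exact model. Three chords open and close in turn, in
rounds whose lengths decrease geometrically. The extension procedure never
passes the time at which these rounds accumulate. A second construction makes
the spiral survive every small perturbation of the data.

Within a single phase, exactness gives a positive result. The thin-flow
conditions compare two slopes along each arc. If we compare their logarithms,
the bilinear part of the complementarity gap telescopes and the remainder is
convex. The resulting program has the shape of a known program for linear
exchange markets, and we give a direct reduction to such a market.

Finally, the cumulative flow on an arc is the integral of a one-form that is not
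exact. It records the time at which the arc opened. We use this record to turn
an early advantage into a later delay.

\paragraph{Contributions relative to prior work.}
\citet{cco} construct equilibria with exponentially many phases in the size of
the network. We show that the number is infinite on a fixed network
(Theorem~\ref{thm:zeno}), even for an open set of data
(Theorem~\ref{thm:robust}). Polynomial algorithms for thin flows were known
without resetting arcs \citep{ks} and on series-parallel networks
\citep{kaiser}. We obtain a strongly polynomial algorithm on all networks
(Theorem~\ref{thm:poly}), using the market algorithm of \citet{gv} as a
subroutine. Theorem~\ref{thm:mono} refutes the monotonicity conjecture of
\citet{cristi}. It does not determine the price of anarchy.

\section{Related Work}

Thin flows and the extension procedure are due to \citet{ks}. \citet{ccl}
introduced the normalization used here and proved that thin flows exist and have
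unique slopes. \citet{cco} proved that the queues reach a steady state when the
inflow does not exceed the capacity of the network. \citet{osv} proved that the
equilibrium arrival times are unique and depend continuously on the instance.
These arguments do not assume that the number of phases is finite, and our
examples show that they could not. For instantaneous dynamic equilibria, in
which particles react only to the current queues, \citet{gh} give a finite
algorithm.

\citet{bfa} bound the inefficiency of equilibria by $e/(e-1)$ when capacities
may be reduced, and \citet{cristi} do so when only the inflow may be reduced.
Summing logarithms of slopes along paths is a device from this line of work. We
use it to characterize thin flows. The convex program that results is closely
related to that of \citet{dgv} for linear exchange markets.

Piecewise constant vector fields that spiral into a point in finite time are
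classical in the theory of discontinuous differential equations
\citep{filippov}. Our task is to realize such a spiral as an equilibrium that
starts from an empty network. The contrast between exactness and circulation is
taken from \citet{sfj}, who build on \citet{ahunbay}. We use their viewpoint,
but none of their regret bounds.

\section{Setting and Notation}\label{sec:setting}

Let $(V,E)$ be a directed graph with a source $s$ and a sink $t\ne s$, in which
every node is reachable from $s$. Each arc $e$ has a capacity $\nu_e>0$ and a
transit time $\tau_e\ge0$, and every directed cycle has positive transit time.
The network is initially empty. From time $0$ on, flow enters at $s$ at a
constant rate $u>0$. Each arc $e$ has a first-in-first-out queue served at rate
$\nu_e$, and a particle that leaves the queue reaches the head of the arc
$\tau_e$ time units later.

The \emph{label} $\ell_v(\theta)$ is the earliest time at which a particle that
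leaves $s$ at time $\theta$ can reach $v$. A Nash flow over time is a flow in
which almost every particle follows an earliest-arrival route. The \emph{slack}
of an arc $e=vw$ is
\[
 q_e(\theta):=\ell_w(\theta)-\ell_v(\theta)-\tau_e .
\]
The arc is \emph{active} if $q_e\ge0$ and \emph{resetting} if $q_e>0$. A
positive slack is the waiting time in the queue. A \emph{phase} is a maximal
interval of positive length on which $\ell$ is affine.

\begin{definition}[Thin flow with resetting]\label{def:thin}
Let $(V,E')$ be acyclic with every node reachable from $s$, and let
$E^*\subseteq E'$. For $e=vw\in E'$, put
\[
 \rho_e(\lambda_v,x_e):=
 \begin{cases}
 x_e/\nu_e,&e\in E^*,\\
 \max\{\lambda_v,\,x_e/\nu_e\},&e\notin E^*.
 \end{cases}
\]
A (normalized) \emph{thin flow} is a static $s$--$t$ flow $x$ of value $u$ on
$E'$, together with \emph{slopes} $\lambda\in\R^V$, such that
\begin{equation}\label{eq:min}
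 \lambda_s=1,\qquad
 \lambda_w=\min_{e=vw\in E'}\rho_e(\lambda_v,x_e)\quad(w\ne s),
\end{equation}
and every arc with $x_e>0$ attains the minimum.
\end{definition}

We use the following known description of equilibria.

\begin{theorem}[\citealp{ks,ccl,osv}]\label{thm:known}
Thin flows exist and their slopes are unique. Nash flows over time exist and all
have the same labels, with $\ell_v(0)$ equal to the $\tau$-distance from $s$ to
$v$. At every time $\theta$, the active and resetting arcs form a valid input
$(E',E^*)$ to Definition~\ref{def:thin}. If $\lambda$ is the corresponding slope
vector, then
\[
 \ell(\theta+\xi)=\ell(\theta)+\xi\lambda
\]
up to the first $\xi>0$ at which a slack that was nonzero at time $\theta$
vanishes.
\end{theorem}

Call an arc $e=vw$ \emph{saturated} if $x_e=\nu_e\lambda_w$. We verify thin
flows through the following conditions on each active arc $e=vw$:
\begin{equation}\tag{C}\label{eq:C}
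 0\le x_e\le\nu_e\lambda_w,\qquad
 x_e=
 \begin{cases}
 \nu_e\lambda_w,&\text{if }e\in E^*\text{ or }\lambda_w>\lambda_v,\\
 0,&\text{if }e\notin E^*\text{ and }\lambda_w<\lambda_v.
 \end{cases}
\end{equation}

\begin{lemma}\label{lem:C}
Let $x$ be an $s$--$t$ flow of value $u$ on $E'$, and let $\lambda\ge0$ satisfy
$\lambda_s=1$ and \eqref{eq:C}. Compute $\widehat\lambda$ from $x$ by
\eqref{eq:min} in topological order. Then $(x,\widehat\lambda)$ is a thin flow,
and $\widehat\lambda_w=\lambda_w$ at every node with positive inflow.
\end{lemma}

Appendix~\ref{app:prelim} proves this lemma, Appendix~\ref{app:market} gives the
market reduction, and Appendix~\ref{app:robust} constructs the open set of
spiraling instances. All other proofs appear in the main text.

\section{Exactness Makes Thin Flows Convex}\label{sec:exact}

We begin with a single phase. Fix an input $(E',E^*)$. A node that cannot reach
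$t$ carries no flow, and giving it slope zero satisfies \eqref{eq:C} on all its
arcs. By Lemma~\ref{lem:C}, we may delete these nodes and restore their slopes
at the end. Now add a resetting arc $ts$ of capacity $u$, and write
$\overline E$ and $\overline E^*$ for the enlarged arc sets. The graph becomes
strongly connected, and $s$--$t$ flows extend to flows that are conserved at
every node.

Let $P$ be the convex set of pairs $(x,\lambda)$ such that $x$ is conserved at
every node, $\lambda>0$, $\lambda_s=1$, and $0\le x_e\le\nu_e\lambda_w$ on
$\overline E$, with every arc of $\overline E^*$ saturated. The rest of
\eqref{eq:C} is a complementarity condition, which depends only on the order of
$\lambda_v$ and $\lambda_w$. We may express this order through any increasing
function of the slopes. The logarithm gives a convex gap.

\begin{theorem}\label{thm:convex}
The function
\[
 G(\lambda):=
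 \sum_{e=vw\in\overline E^*}\nu_e\lambda_w\log\frac{\lambda_w}{\lambda_v}
 +\sum_{e=vw\in\overline E\setminus\overline E^*}
 \nu_e\max\Bigl\{0,\ \lambda_w\log\frac{\lambda_w}{\lambda_v}\Bigr\}
\]
is convex and is nonnegative on $P$. A point of $P$ satisfies \eqref{eq:C} if
and only if $G(\lambda)=0$.
\end{theorem}

\begin{proof}
The function $(a,b)\mapsto a\log(a/b)$ is jointly convex, so $G$ is convex. Put
$\pi_e:=\log\lambda_w-\log\lambda_v$. This is an exact one-form on the graph, so
conservation gives $\sum_e x_e\pi_e=0$. Subtract this sum from $G$. The
resetting arcs cancel, and we obtain
\[
 G(\lambda)=\sum_{e=vw\in\overline E\setminus\overline E^*}
 \Bigl[(\nu_e\lambda_w-x_e)\max\{0,\pi_e\}+x_e\max\{0,-\pi_e\}\Bigr].
\]
Every term is nonnegative. All terms vanish exactly when \eqref{eq:C} holds.
\end{proof}

The program of \citet{dgv} also minimizes a relative entropy with optimal value
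zero. This suggests reading $\lambda_v$ as the price of a good $v$. An arc
$e=vw$ then owns $\nu_e$ units of good $w$ and spends the amount $x_e$ on good
$v$. A resetting arc wants only $v$, while any other arc buys the cheaper of $v$
and $w$. These purchases are exactly \eqref{eq:C}, and market clearing is flow
conservation.

\begin{theorem}\label{thm:poly}
For rational data, a thin flow with resetting can be computed in strongly
polynomial time.
\end{theorem}

The proof is in Appendix~\ref{app:market}. The step length in
Theorem~\ref{thm:known} is a minimum of at most $|E|$ ratios. Hence each step of
the extension procedure takes strongly polynomial time, given the labels at its
start.

\section{Infinite Switching Requires Circulation}\label{sec:circ}

We next study how phases follow one another. This section uses a linearization
to identify what a counterexample needs. The examples in the following section
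are verified in the exact model.

Consider an $s$--$t$ path with additional forward arcs, called \emph{chords}. A
chord $vw$ \emph{spans} the nodes after $v$, up to and including $w$. Let
$\nu(v)$ be the capacity of the path arc entering $v$. If this arc is saturated,
then
\begin{equation}\label{eq:path}
 \lambda_v=\frac1{\nu(v)}\Bigl(u-\sum_{f\text{ spans }v}x_f\Bigr).
\end{equation}
Suppose that all path arcs have queues. Take $u=1$ and $\nu(v)=1-\delta k_v$,
put $k_s:=0$, and give each of the $m$ chords a capacity $\delta Y_e$ and a flow
$\delta y_e$. To first order in $\delta$, on the time scale $\delta\theta$, the
chord slacks obey
\begin{equation}\label{eq:relay}
 \dot q=D(y):=b-My,\qquad y_e\in[0,Y_e],\qquad
 y_e=\begin{cases}Y_e,&q_e>0,\\0,&q_e<0.\end{cases}
\end{equation}
Here, for $e=vw$,
\[
 b_e=k_w-k_v,\qquad
 M_{ef}=\mathbf 1[f\text{ spans }w]-\mathbf 1[f\text{ spans }v].
\]
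Assume that the chords have distinct endpoints. Then $M_{ee}=1$, and $M_{ef}=0$
for nested or disjoint chords. If $e$ and $f$ cross and $e$ starts first, then
$M_{ef}=1$ and $M_{fe}=-1$. Thus the one-form $\langle D(y),dy\rangle$ is exact
precisely when no two chords cross.

\begin{proposition}\label{prop:circ}
Let $M$ be any $m\times m$ matrix with positive definite symmetric part.
Consider a continuous solution of \eqref{eq:relay} made of consecutive pieces of
positive length, where $y$ is constant on each piece and changes between pieces.
If there are more than $3^m$ pieces, then the successive values of $y$ contain a
closed polygon along which $D$ has positive circulation. In particular, there
are at most $3^m$ pieces when $M$ is symmetric.
\end{proposition}

\begin{proof}
Let $y,y'$ be consecutive values and put $\Delta:=y'-y$. If $q_e\ne0$ at the
switch, then $\Delta_e=0$. If $q_e=0$, then $D_e(y')>0$ forces $y'_e=Y_e$ and
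$D_e(y')<0$ forces $y'_e=0$. Hence $\langle D(y'),\Delta\rangle\ge0$, and
\[
 \int_0^1\langle D(y+r\Delta),\Delta\rangle\,dr
 =\langle D(y'),\Delta\rangle+\tfrac12\langle M\Delta,\Delta\rangle>0 .
\]
The sign vector of $q$ is constant in the interior of each piece. It determines
$y$, because the coordinates with $q_e=0$ solve $D_e(y)=0$ and every principal
submatrix of $M$ is invertible. Among more than $3^m$ pieces, some value of $y$
therefore repeats. Summing the displayed inequality between the two occurrences
gives positive circulation. If $M$ is symmetric, then $D$ is a gradient and has
no circulation.
\end{proof}

A crossing chord acts on its partner with a coefficient of the same size as the
partner's own damping. We strengthen this action by using two nested chords that
are both crossed by a later one. Give the nested chords $Y_e=4$, $b_e=5$ and a
common slack $q_1$. Give the later chord $Y_e=6$, $b_e=-1$ and slack $q_3$. Away
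from the axes, \eqref{eq:relay} becomes
\[
 \dot q_1=-2\sgn q_1-3\sgn q_3,\qquad
 \dot q_3=4\sgn q_1-3\sgn q_3 .
\]
This is a spiral of the type described by \citet{filippov}.

\section{Curl Induces Infinitely Many Phases}\label{sec:zeno}

We now realize the spiral in the exact model. The capacities are chosen so that
the two nested chords have proportional slacks and therefore switch together.
The first two phases build the queues that the spiral needs.

The network is the path $s,a,b,c,d,t$ with chords $sd$, $ac$ and $bt$. The
inflow is $u=1$, and the arcs have the following data.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccccc|ccc}
 e&sa&ab&bc&cd&dt&sd&ac&bt\\\hline
 \nu_e&\frac{10}{11}&\frac56&\frac{25}{33}&\frac56&\frac{50}{59}
 &\frac5{34}&\frac{125}{957}&\frac{25}{118}\\
 \tau_e&1&1&1&1&1&324&222&154
\end{array}
\]

\begin{theorem}\label{thm:zeno}
Every Nash flow over time in this network has infinitely many phases before time
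$\theta_\infty:=1000+4340/39$, and their endpoints converge to $\theta_\infty$.
\end{theorem}

\begin{proof}
Write $q:=(q_{sd},q_{ac},q_{bt})$. All decimals in this proof are exact.

\emph{The initial phase.}
At time $0$ the path arcs have slack zero and $q=(-320,-220,-151)$. Send one
unit along the path and take
\[
 (\lambda_a,\lambda_b,\lambda_c,\lambda_d,\lambda_t)
 =(1.1,\ 1.2,\ 1.32,\ 1.32,\ 1.32).
\]
The slope increases along the first three arcs, and they are saturated. The last
two arcs have equal slopes at their ends and satisfy $1\le1.32\,\nu_e$. Thus
\eqref{eq:C} holds. The phase ends at time $1000$, with $q=(0,0,-31)$ and path
slacks $(100,100,120,0,0)$.

\emph{Four thin flows.}
Each row below specifies the chord flows, which determine the path flows by
conservation. The slopes are computed from \eqref{eq:path}, where the reciprocal
path capacities are $1.1$, $1.2$, $1.32$, $1.2$ and $1.18$.
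\[
\begin{array}{c|ccc|ccccc|rrr}
 &x_{sd}&x_{ac}&x_{bt}&\lambda_a&\lambda_b&\lambda_c&\lambda_d&\lambda_t
 &\dot q_{sd}&\dot q_{ac}&\dot q_{bt}\\\hline
 A&0.15&0.125&0&0.935&0.87&0.957&1.02&1.18&0.02&0.022&0.31\\
 B&0.12&0.1&0.2&0.968&0.936&0.7656&0.816&0.944&-0.184&-0.2024&0.008\\
 C&0&0&0.2&1.1&1.2&1.056&0.96&0.944&-0.04&-0.044&-0.256\\
 D&0&0&0&1.1&1.2&1.32&1.2&1.18&0.2&0.22&-0.02
\end{array}
\]
In every row, all path arcs carry positive flow and are saturated. Every chord
with positive flow is saturated as well, since
\[
 \tfrac5{34}(1.02,\,0.816)=(0.15,\,0.12),\qquad
 \tfrac{125}{957}(0.957,\,0.7656)=(0.125,\,0.1),\qquad
 \tfrac{25}{118}\cdot0.944=0.2 .
\]
Note that $\dot q_{ac}=1.1\,\dot q_{sd}$ in all four rows.

\emph{One round.}
Suppose that $q=(0,0,-0.31h)$ for some $h>0$, and assume for now that the path
slacks stay positive. We apply Lemma~\ref{lem:C} and Theorem~\ref{thm:known}
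four times.
\begin{enumerate}
\item The chords $sd$ and $ac$ have zero slack, and $bt$ is inactive. Row $A$
saturates $sd$ and $ac$, and the slope increases along both. So $A$ is the thin
flow. It lasts for time $h$ and ends at $q=(0.02h,\,0.022h,\,0)$.
\item Now $sd$ and $ac$ are resetting, and $bt$ has zero slack. Row $B$
saturates all three and has $\lambda_t>\lambda_b$. It lasts for time $5h/46$ and
ends at $q=(0,\,0,\,h/1150)$.
\item Now $bt$ is resetting, and $sd$ and $ac$ have zero slack. Row $C$
saturates $bt$. It sends nothing on the other two chords, along which the slope
decreases. It lasts for time $5h/1472$ and ends at
$q=-(h/7360)\,(1,\,1.1,\,0)$.
\item Now $sd$ and $ac$ are inactive, and $bt$ has zero slack. Row $D$ uses no
chord and has $\lambda_t<\lambda_b$. It lasts for time $h/1472$ and ends at
$q=(0,0,-0.31h')$, where $h'=h/22816$.
\end{enumerate}
The round takes time $819h/736$. Starting from $h=100$, all rounds together take
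time
\[
 100\cdot\frac{819}{736}\cdot\frac{22816}{22815}=\frac{4340}{39}<112 .
\]

\emph{The path queues do not empty.}
In the four rows, no path slack decreases at a rate above $0.2$. The slacks of
$sa$, $ab$ and $bc$ therefore stay above $100-0.2\cdot112>0$. The slacks of $cd$
and $dt$ are zero at time $1000$. Row $A$ still satisfies \eqref{eq:C} at that
time, because $\lambda_c<\lambda_d<\lambda_t$. In each round these two slacks
gain at least $0.063h$ during $A$. In the rest of the round they lose at most
$0.2\cdot83h/736<0.023h$. Hence they are positive after time $1000$, and the
four steps repeat indefinitely.

Consecutive rows have different slopes, so each step is a phase. Uniqueness of
the labels gives the conclusion for every equilibrium.
\end{proof}

Multiplying the inflow and all capacities by a common denominator leaves the
labels unchanged.

\begin{corollary}
There is an acyclic instance with positive integer data on which the extension
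procedure does not reach time $1112$ in any finite number of steps.
\end{corollary}

The example relies on two chords switching at the same instant. One might hope
to remove the spiral by perturbing the data. The next theorem rules this out as
a general remedy.

\begin{theorem}\label{thm:robust}
There is an acyclic graph with seven nodes and eleven arcs, and a nonempty open
set of positive data $(u,\nu,\tau)$ on it, for which every Nash flow over time
has infinitely many phases in a bounded interval.
\end{theorem}

The proof is in Appendix~\ref{app:robust}. In that network the equilibrium
itself synchronizes the two chords. One of them reaches zero slack first and
stays there, partly loaded, until the other arrives.

\section{More Inflow Can Increase the Makespan}\label{sec:mono}

The \emph{makespan} for an amount $Q$ of flow is the arrival time of its last
particle, $T(u):=\ell_t(Q/u)$. The monotonicity conjecture of \citet{cristi}
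states that $T(u)$ is nonincreasing in $u$ for every network and every $Q$.

The obstruction is again a circulation. As long as an arc $e=vw$ has zero slack
only at isolated times, \eqref{eq:C} shows that its cumulative flow is the
integral of
\[
 \omega_e:=\nu_e\,\mathbf 1[\ell_w-\ell_v>\tau_e]\,d\ell_w
\]
along the trajectory of labels. This one-form is not exact. A loop that enters
the region $q_e>0$ at $\ell_w=B$ and leaves it at $\ell_w=B'$ has circulation
$\nu_e(B'-B)$. An arc that opens early therefore carries extra flow, and this
flow delays later particles at its tail.

Take the nodes $s,a,b,c,t$ and the following arcs.
\[
\begin{array}{c|ccccc|cccc}
 e&sa&sb&ac&bt&ct&sc&ab&bc&at\\\hline
 \nu_e&4&8&1&2&0.7&1&2&2&0.3\\
 \tau_e&0&0&0&0&0&33800&5850&27000&80150
\end{array}
\]

\begin{theorem}\label{thm:mono}
In this network, with $Q=259200$,
\[
 T(54)=96000\qquad\text{and}\qquad T(36)=96000-\frac{32}{19}.
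\]
In particular, the monotonicity conjecture is false.
\end{theorem}

\begin{proof}
Index the particles by $\varphi:=u\theta/432$, so that the last particle has
$\varphi=600$. The conditions \eqref{eq:C} are homogeneous. Derivatives with
respect to $\varphi$ are therefore described by \eqref{eq:C} with flow value
$432$ and $\lambda_s=432/u$, which is $8$ for $u=54$ and $12$ for $u=36$.

Initially the five arcs with zero transit time are active. The other four open
one at a time, and the slopes are as follows.
\[
\begin{array}{c|c|cccc|cc}
 \text{phase}&\text{new arc}&\lambda_a&\lambda_b&\lambda_c&\lambda_t
 &\text{start for }u=54&\text{start for }u=36\\\hline
 1&&28&40&112&160&0&0\\
 2&sc&14&40&56&160&325&338\\
 3&ab&30&32&56&160&400&407\\
 4&bc&27&36&36&160&500&472\\
 5&at&35.1&32.4&32.4&144&600&600-2/19
\end{array}
\]
Saturate every active arc except $bc$, which carries $40$ in phase 4 and $36$ in
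phase 5. Substitution shows that each row gives a flow of value $432$. In phases
1 to 4 we have $\lambda_s<\lambda_a<\lambda_b\le\lambda_c<\lambda_t$. In phases
4 and 5 we have $\lambda_b=\lambda_c$ and $x_{bc}\le2\lambda_c$. In phase 5 the
slope decreases only along $ab$ and $ac$, which are resetting by then. Thus
\eqref{eq:C} holds in every row.

No slack decreases before phase 5, and each inactive arc has strictly increasing
slack. An arc $vw$ therefore opens when $\ell_w-\ell_v$ reaches its transit
time. The starting times follow from these identities, with $u=54$ on the left
and $u=36$ on the right:
\begin{align*}
 104\cdot325&=33800=100\cdot338,\\
 12\cdot325+26\cdot75&=5850=12\cdot338+26\cdot69,\\
 72\cdot325+16\cdot75+24\cdot100&=27000=72\cdot338+16\cdot69+24\cdot65 .
\end{align*}
In phase 4 both equilibria have $\ell_t=160\varphi$. Integrating $\lambda_a$
gives
\[
 \ell_a=27\varphi-350\quad(u=54),\qquad \ell_a=27\varphi-364\quad(u=36).
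\]
Since $80150=133\cdot600+350$, the arc $at$ opens at $\varphi=600$ for $u=54$
and at $\varphi=600-2/19$ for $u=36$. In the second case the slacks of $ab$ and
$ac$ then exceed $1000$ and decrease at rate $2.7$, so phase 5 continues beyond
$\varphi=600$. Hence $T(54)=96000$ and $T(36)=96000-(160-144)\cdot2/19$.
\end{proof}

\begin{remark}
The arc $ab$ opens at $\ell_b=16000$ for the higher inflow and at $\ell_b=16280$
for the lower one. This corresponds to a circulation of $560$ for $\omega_{ab}$.
In phase 4, the labels of $b$ and $c$ are smaller by $168$ under the higher
inflow, which saves $3\cdot168=504$ units of flow through $a$. The remaining
$56$ units pass through $sa$, of capacity $4$, and account for the delay of $14$
at $a$.
\end{remark}

\section{Conclusion}

The extension procedure for Nash flows over time has efficient steps, but it can
need infinitely many of them. Exactness of the logarithmic slope ratio makes
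each step a convex problem. Circulation between crossing routes lets the steps
accumulate, and circulation in the cumulative flows lets a higher inflow delay
the last particle.

Two questions remain. The first is whether $\ell_t(\theta)$ can be computed
exactly on every rational instance. An algorithm based on extension would have
to recognize accumulating phases and pass over them. The second is whether the
price of anarchy for the makespan equals $e/(e-1)$. The violation in
Theorem~\ref{thm:mono} is small and is consistent with that value, but a proof
cannot rely on general monotonicity in the inflow.

\appendix

\section{Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:C}]
We first check that $\rho_e(\lambda_v,x_e)\ge\lambda_w$ for every $e=vw\in E'$,
with equality when $x_e>0$. For $e\in E^*$, saturation gives equality. For
$e\notin E^*$, either $\lambda_v\ge\lambda_w$ or the arc is saturated, which
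gives the inequality. If also $x_e>0$, then $\lambda_v\le\lambda_w$ and
$x_e/\nu_e\le\lambda_w$, which gives equality.

We now show by induction in topological order that $\widehat\lambda\ge\lambda$,
with equality at $s$ and at all nodes with positive inflow. Since $\rho_e$ is
nondecreasing in its first argument, every arc $e=vw$ satisfies
$\rho_e(\widehat\lambda_v,x_e)\ge\lambda_w$. Hence
$\widehat\lambda_w\ge\lambda_w$. If $x_e>0$, then $v=s$ or $v$ has positive
inflow. So $\widehat\lambda_v=\lambda_v$ and
$\rho_e(\widehat\lambda_v,x_e)=\lambda_w$. It follows that
$\widehat\lambda_w=\lambda_w$ and that $e$ attains the minimum in
\eqref{eq:min}.
\end{proof}

\section{Thin Flows as Market Equilibria}\label{app:market}

In a linear exchange market, agent $i$ owns one unit of good $i$ and has utility
$U_{ij}\ge0$ per unit of good $j$. An equilibrium consists of prices $p>0$ and
payments $f\ge0$ such that
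\[
 \sum_j f_{ij}=p_i=\sum_j f_{ji}\quad\text{for all }i,\qquad
 f_{ij}>0\ \Longrightarrow\ \frac{U_{ij}}{p_j}=\max_k\frac{U_{ik}}{p_k}.
\]

\begin{theorem}[\citealp{gv}]\label{thm:gv}
Suppose that there are at least two agents, that $U$ is rational, and that the
digraph $\{(i,j):U_{ij}>0\}$ is strongly connected. Then an equilibrium exists
and can be computed in strongly polynomial time.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Use the strongly connected graph $(V,\overline E)$ of Section~\ref{sec:exact}.
Let $N_w>0$ be the total capacity of the arcs entering $w$. Create one agent for
each node and one for each arc. For each $e=vw\in\overline E$, set
\[
 U_{we}:=\nu_e,\qquad U_{ev}:=N_v,\qquad
 U_{ew}:=N_w\ \text{ if }e\notin\overline E^*.
\]
All other utilities are zero. The utility digraph contains a spanning
subdivision of the reverse of $(V,\overline E)$, so it is strongly connected.
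Compute an equilibrium $(p,f)$ by Theorem~\ref{thm:gv}.

Only agent $w$ values the good of an arc $e$ entering $w$. Since $p_e>0$, agent
$w$ buys every such good. The ratio $p_e/\nu_e$ is therefore the same for all
these arcs; call it $\lambda_w$. The budget of agent $w$ gives
$p_w=N_w\lambda_w$. Rescale $(p,f)$ so that $\lambda_s=1$.

For $e=vw$, put $x_e:=f_{ev}$. Agent $e$ has budget $\nu_e\lambda_w$, so
$0\le x_e\le\nu_e\lambda_w$ and $f_{ew}=\nu_e\lambda_w-x_e$. A resetting agent
values only $v$, so its arc is saturated. Any other agent obtains utility
$1/\lambda_v$ per unit of money from $v$ and $1/\lambda_w$ from $w$. It spends
everything on $v$ if $\lambda_w>\lambda_v$, and nothing on $v$ if
$\lambda_w<\lambda_v$. This is \eqref{eq:C}.

The payments for good $v$ sum to its price:
\[
 \sum_{e\text{ leaving }v}x_e+\sum_{e\text{ entering }v}(\nu_e\lambda_v-x_e)
 =N_v\lambda_v .
\]
Hence $x$ is conserved at every node. Since $x_{ts}=u\lambda_s=u$, removing $ts$
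leaves an $s$--$t$ flow of value $u$. Extend $x$ and $\lambda$ by zero to the
deleted part of the graph and apply Lemma~\ref{lem:C}. The market has at most
$|V|+|E'|+1$ agents. The remaining work takes polynomially many arithmetic
operations on numbers of polynomial size.
\end{proof}

\section{An Open Set of Spiraling Instances}\label{app:robust}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
We define a family of instances with a parameter $\delta>0$ and compute their
equilibria in the limit $\delta\to0$. We then check that the computation depends
on finitely many strict inequalities.

\emph{The instances.}
The nodes are $s,a,b,c,d,g,t$, and $u=2$. There are seven \emph{base arcs}.
\[
\begin{array}{c|cccccc}
 e&sa&ab&bc&bd&cg,\ dg&gt\\\hline
 \nu_e&2(1-\delta)&2(1-213\delta)&1-222\delta&1-220\delta&1-230\delta
 &2(1-260\delta)\\
 \tau_e&1&1&1&1+\delta&1&1
\end{array}
\]
With $L:=10^4$, there are also four chords.
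\[
\begin{array}{c|cccc}
 e&e_1=sd&e_2=ac&e_3=bg&e_4=bt\\\hline
 \nu_e&180\delta&272\delta&400\delta&60\delta\\
 \tau_e&3+220L+390&2+221L+191&2+17L+104&3+47L
\end{array}
\]

\emph{Candidate thin flows.}
Saturate all base arcs, and declare each chord either \emph{on} (saturated) or
\emph{off} (without flow). The slopes are then determined in reverse topological
order. Indeed, $\lambda_w$ is the flow through $w$ divided by the total capacity
of the saturated arcs entering $w$.

We also allow $e_2$ to be \emph{level}, meaning that $\lambda_c=\lambda_a$. In
that case we compute $\lambda_t,\lambda_g,\lambda_d$ as before and set
\[
 \lambda_c=\lambda_a=\frac{u-x_{sd}}{\nu_{sa}},\qquad
 x_{ac}=x_{cg}-\nu_{bc}\lambda_c,\qquad
 \lambda_b=\frac{u-x_{sd}-x_{ac}}{\nu_{ab}} .
\]
In each case the flows and slopes are rational functions of $(u,\nu)$ with
positive denominators. Write $x_{e_i}=\delta y_i+O(\delta^2)$ and
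$\lambda_v=1+\delta\mu_v+O(\delta^2)$. Then $\mu_s=0$, and conservation gives
\begin{align*}
 \mu_a&=1-\tfrac12y_1,&
 \mu_c&=222-y_2-\tfrac12(y_3+y_4),&
 \mu_g&=230-\tfrac12(y_3+y_4),\\
 \mu_b&=213-\tfrac12(y_1+y_2),&
 \mu_d&=220-y_1-\tfrac12(y_3+y_4),&
 \mu_t&=260-\tfrac12y_4 .
\end{align*}
A chord that is on has $y_i=\nu_{e_i}/\delta$.

\emph{Building the queues.}
At time $0$, the active arcs are the base arcs other than $dg$, whose slack is
$-\delta$. For small $\delta$, the thin flow sends everything along
$s,a,b,c,g,t$. Its slopes satisfy
\[
 1<\lambda_a=\frac u{\nu_{sa}}<\lambda_b=\frac u{\nu_{ab}}
 <\lambda_c=\frac u{\nu_{bc}}<\lambda_g=\frac u{\nu_{cg}},
 \qquad \lambda_d=\lambda_b,\qquad\lambda_t=\lambda_g>\frac u{\nu_{gt}} .
\]
The slack of $dg$ grows at a rate tending to $1$. This phase therefore lasts for
time $O(\delta)$ and changes each slack by $O(\delta)$.

From now on, measure time by $\delta\theta$. On this scale the slack of $vw$
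changes at a rate tending to $\mu_w-\mu_v$, and we report limiting values. With
all chords off, $\mu$ increases strictly along every base arc. This candidate
satisfies \eqref{eq:C} and describes the second phase. The chord slacks grow at
rates $220,221,17,47$. Hence the phase ends at time $L$, when $e_4$ opens. At
that moment every base arc has slack at least $L$, and
\[
 q:=(q_{e_1},q_{e_2},q_{e_3})=(-390,-191,-104).
\]

\emph{The spiral.}
With $y_4=60$, the slack of $e_4$ grows at rate $17+\frac12(y_1+y_2)>0$, so
$e_4$ stays on. The other three slacks satisfy
\[
 \dot q=\Bigl(190-y_1-\tfrac12y_3,\ \ 191+\tfrac12y_1-y_2-\tfrac12y_3,\ \
 -13+\tfrac12(y_1+y_2-y_3)\Bigr).
\]
We use six candidates. In $C$ and $C'$ the chord $e_2$ is level, and
$0<y_2<272$.
\[
\begin{array}{c|c|c||c|c|c}
 &(y_1,y_2,y_3)&\dot q&&(y_1,y_2,y_3)&\dot q\\\hline
 A&(180,272,0)&(10,9,213)&A'&(0,0,400)&(-10,-9,-213)\\
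 B&(180,272,400)&(-190,-191,13)&B'&(0,0,0)&(190,191,-13)\\
 C&(180,81,400)&(-190,0,-82.5)&C'&(0,191,0)&(190,0,82.5)
\end{array}
\]
From $q=(-390,-191,-104)$, candidate $B'$ lasts for time $1$ and reaches
$(-200,0,-117)$. Then $C'$ lasts for time $20/19$ and reaches $(0,0,-213h)$ with
$h=191/1349$. For any $h>0$, the next three phases are
\[
 (0,0,-213h)\xrightarrow{\ A\ }(10h,9h,0)
 \xrightarrow{\ B\ }\frac h{191}(200,0,117)
 \xrightarrow{\ C\ }\Bigl(0,0,\frac{213h}{1349}\Bigr).
\]
Their lengths are $h$, $9h/191$ and $20h/3629$. The primed candidates have the
opposite velocities. So $A',B',C'$ come next and return to $(0,0,-213h')$ with
$h'=h/1349^2$.

At the start of each of these phases, chords with positive slack are on and
chords with negative slack are off. A chord with zero slack is on with positive
velocity, off with negative velocity, or level. Thus \eqref{eq:C} holds as long
as the base slacks are positive. All phases after time $L$ have total length
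less than $3$, and every base slack changes at a rate of at most $600$ in
absolute value. Since $L>1800$, the base slacks do stay positive.

\emph{Openness.}
For the exact slopes of any instance, the velocities of the six candidates do
not depend on $q$. A round $A,B,C,A',B',C'$ that starts at $(0,0,-r)$ is
therefore a scaled copy of the first such round. It ends at $(0,0,-\kappa r)$
and has length proportional to $r$, with $\kappa$ independent of $r$. Both zero
coordinates are exact. One holds because $e_2$ is level, and the other is the
event that ends the phase.

The whole infinite sequence of phases is consequently valid once the following
finitely many strict inequalities hold.
\begin{enumerate}
\item The arc $dg$ and the chords are initially inactive, and the slopes of the
first phase are ordered as displayed.
\item In each phase up to the end of the first round, the stated slack is the
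unique first nonzero slack to vanish, and each slack that leaves zero has a
velocity of the stated sign.
\item In $C$ and $C'$, we have $0<x_{ac}<\nu_{ac}\lambda_c$. In all six
candidates, the slopes are positive and the slack of $e_4$ increases.
\item We have $0<\kappa<1$.
\item When $e_4$ opens, every base slack exceeds its largest absolute rate of
change times the total length of the later phases. This length is a finite sum
plus a geometric series with ratio $\kappa$.
\end{enumerate}
The first condition holds for small $\delta>0$. The others hold strictly in the
limit computed above, after chord flows and slack velocities are divided by
$\delta$. Hence all of them hold for some $\delta>0$. Fix this $\delta$. The
quantities involved are continuous in $(u,\nu,\tau)$, so the inequalities hold
on a neighborhood of the instance. By Lemma~\ref{lem:C} and
Theorem~\ref{thm:known}, every equilibrium of every instance in this
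neighborhood has infinitely many phases of finite total length.
\end{proof}

\end{document}
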